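# Player-optimal Stable Regret from Rewards Alone in Asynchronous Matching Markets with Substitutability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in many-to-one matching markets with $N$ players and $K$ arms whose preferences are substitutable. The best known player-optimal guarantee, $O(\max\{N,K\}\log T/\Delta^2)$, is that of the RIFLE algorithm. It requires all players to start together and to observe the whole matching in every round. We remove both requirements and improve the rate. In our algorithm, FROST, players arrive at arbitrary times and have no indices, no common arm labels and no common clock. A player sees only her own noisy reward and is not told whether she was accepted. The regret of every player is $O(N\log T/\Delta^2+(N+K)\log T/\gamma^2)$, where neither the gap $\Delta$ nor the smallest value $\gamma$ of an acceptable match is known. For constant $\gamma$ this is optimal, even among centralized algorithms. If players observe their own acceptance, $\gamma$ disappears from the bound. The result is new even for one-to-one markets, where the best bound under uncoordinated arrivals was $O(K^2\log T/\Delta^2)$. FROST takes two inputs, the horizon and a bound on the market size, and we prove that neither can be dropped.

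## 1 Introduction

Stable matching is a standard model of labor markets, school admissions and online platforms (Gale & Shapley, 1962; Roth & Sotomayor, 1992). In many such markets one side (arms) accepts several partners at once, while the other side (players) must learn its preferences from experience. The bandit formulation compares each player's reward with her reward in a stable matching (Das & Kamenica, 2005; Liu et al., 2020). The most demanding such benchmark is the player-optimal stable matching.

For arms with substitutable preferences, the first guarantee against this benchmark appears in *Player-optimal Stable Regret for Bandit Learning in Many-to-one Matching Markets with Substitutability*, which we call the RIFLE paper. Its Theorem 5.3 gives regret $O(\max\{N',K'\}\log T/\Delta^2)$. Here $N'$ is the largest number of players acceptable to one arm, and $K'$ is the largest number of arms to which one player is acceptable. RIFLE starts without indices, but builds them from a publicly observed matching. Its exploration schedule and stopping rule also use public observation and a common clock.

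A worker on an online platform usually has none of these. She joins at a time of her own and sees only her own earnings. If she earns nothing, she may not know whether she was passed over or was unlucky. Competition then biases her estimates. Moreover, one wrong decision to abandon an arm can drive the market into a worse stable matching that no single player can leave.

We show that the optimal rate is nevertheless attainable, with an algorithm called FROST (Frozen Random Offsets and Sequential Trimming).

- **Rewards alone suffice.** For arbitrary arrival times, FROST has regret $O(N\log T/\Delta^2+(N+K)\log T/\gamma^2)$ (Theorem 5.3). A lower bound matches this for constant $\gamma$ (Proposition 5.5).
- **The rate improves in RIFLE's own model.** The coefficient of $\log T/\Delta^2$ falls from $\max\{N',K'\}$ to $\min\{N,\max\{N',K'\}\}$. The initialization budget falls from exponential in $N/K$ to $O((N+K)\log T)$ (Corollary 5.4).
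- **Both inputs are necessary.** Without a bound on the market size, or without the horizon, no comparable guarantee holds uniformly over arrival times (Theorem 5.6).

**Table 1:** Player-optimal guarantees, up to constant factors. $T_0$ is RIFLE's initialization budget and $t_*$ is the time of the last population change. We use the gap of the RIFLE paper. Entries marked † use a gap that can be larger, so our bounds do not imply them on every instance.

| Reference | Bound | Market | Information |
|---|---|---|---|
| Zhang et al. (2022); Kong & Li (2023)† | $\frac{K\log T}{\Delta^2}$ | one-to-one | common start |
| Kong et al. (2024)† | $\frac{N^2\log T}{\Delta^2}+\frac{K\log T}{\Delta}$ | one-to-one | common start, public matching |
| Wang & Li (2024)† | $\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}$ | serial dictatorship | common start |
| Gao et al. (2026) | $\frac{K^2\log T}{\Delta^2}$ | one-to-one | arrivals, no clock |
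| Chen et al. (2026) | $t_*+\frac{K^4\log T}{\Delta^2}$ mismatched rounds | one-to-one, both sides learn | arrivals and departures, no clock, own acceptance |
| RIFLE | $\frac{\max\{N',K'\}\log T}{\Delta^2}+T_0$ | substitutable | common start, public matching |
| **Theorem 5.3** | $\frac{N\log T}{\Delta^2}+\frac{(N+K)\log T}{\gamma^2}$ | substitutable | arrivals, no clock, own reward only |
| **Corollary 5.4(a)** | $\frac{N\log T}{\Delta^2}+K\log T$ | substitutable | arrivals, no clock, own acceptance |
| **Corollary 5.4(b)** | $\frac{\min\{N,\max\{N',K'\}\}\log T}{\Delta^2}+(N+K)\log T$ | substitutable | as for RIFLE |

## 2 Related Work

Under substitutability, deferred acceptance finds the stable matching that is optimal for the proposing side (Roth & Sotomayor, 1992). For one-to-one markets with unknown preferences, Zhang et al. (2022) and Kong & Li (2023) obtain player-optimal regret by exploring first and then running deferred acceptance. Kong et al. (2024) interleave the two tasks. Sankararaman et al. (2021) prove a lower bound of order $N\log T/\Delta^2$, which Wang & Li (2024) match under serial dictatorship. For substitutable arms, Kong & Li (2024) bound the player-pessimal regret, and the RIFLE paper bounds the player-optimal regret.

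A second line of work reduces coordination. Maheshwari et al. (2022) and Etesami & Srikant (2024) obtain logarithmic regret without communication under structural assumptions on preferences. Gao et al. (2026) treat uncoordinated arrivals without a global clock. Chen et al. (2026) also allow departures and learning by the arms, which we do not. Their protocol signals through acceptances and rejections at commonly labeled arms. We know of no earlier logarithmic player-optimal bound that needs neither a common clock nor an acceptance signal.

The closest algorithmic precedent is DYN-MMAB (Boursier & Perchet, 2019), for multi-player bandits with common arm values, arrivals and no collision sensing. There a player recognizes an occupied arm from its rewards, and settles on an arm only when all better arms are taken. Our commitment rule follows this principle.

We borrow several other tools. Fixed periodic schedules that tolerate unknown clock offsets go back to Massey & Mathys (1985). Taking a median over independently hashed locations is the idea of Count Sketch (Charikar et al., 2002). Our trimming is a form of sequential halving (Karnin et al., 2013), with a different division of the budget. The averaging over offsets in Lemma B.1 is familiar from asynchronous wake-up schedules (Zheng et al., 2003).

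## 3 Problem Setting

There are players $i\in[N]$ and arms $j\in[K]$. The horizon satisfies $T\ge\max\{N,K,2\}$. Given a set $S$ of proposers, arm $j$ accepts its most preferred subset $\mathrm{Ch}_j(S)$, according to a fixed strict order on subsets. Hence

$$\mathrm{Ch}_j(S)\subseteq S'\subseteq S\ \Longrightarrow\ \mathrm{Ch}_j(S')=\mathrm{Ch}_j(S).\tag{C}$$

**Definition 3.1** (Substitutable Preferences). The choice function $\mathrm{Ch}_j$ is substitutable if

$$i\in \mathrm{Ch}_j(S)\ \text{ and }\ i\in S'\subseteq S\ \Longrightarrow\ i\in\mathrm{Ch}_j(S').\tag{S}$$

All choice functions are substitutable and are unknown to the players. The *explorable* arms of player $i$ are $\mathcal E_i=\{j:i\in\mathrm{Ch}_j(\{i\})\}$. By (S), no other arm ever accepts her. Her values $\mu_{i,j}\in(0,1]$ for $j\in\mathcal E_i$ are distinct and unknown. We set $\mu_{i,j}=0$ for $j\notin\mathcal E_i$ and $\mu_{i,\emptyset}=0$. We assume that some $\mathcal E_i$ is nonempty.

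Player $i$ arrives in round $s_i\ge1$ and then stays. Arrival times are arbitrary and fixed in advance. In each round, every player present proposes to one arm or abstains (RIFLE also lets players skip rounds). Let $\bar A_i(t)$ be the arm that accepts player $i$ in round $t$, or $\emptyset$ if there is none. She observes only

$$X_i(t)=\mu_{i,\bar A_i(t)}+\xi_i(t).$$

The noise $\xi_i(t)$ is centered and 1-subgaussian, conditionally on the players' private randomness, the past and the current proposals. This includes Bernoulli rewards, for which a rejection looks the same as an unlucky match.

All players run the same algorithm with independent randomness. Each labels the arms in her own way and counts rounds from her own arrival.

A matching $m$ is *stable* if two conditions hold:

- $\mathrm{Ch}_j(m^{-1}(j))=m^{-1}(j)$ for every arm $j$;
- no pair $(i,j)$ has both $\mu_{i,j}>\mu_{i,m_i}$ and $i\in\mathrm{Ch}_j(m^{-1}(j)\cup\{i\})$.

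With strict, substitutable preferences there is a stable matching that every player weakly prefers to all other stable matchings (Roth & Sotomayor, 1992, Chapter 6). Let $\bar m(t)$ be this matching for the players present in round $t$. The player-optimal stable regret is

$$\bar R_i(T)=\mathbb E\Big[\sum_{t=s_i}^T\big(\mu_{i,\bar m_i(t)}-X_i(t)\big)\Big].$$

When all $s_i=1$, this is the regret studied in the RIFLE paper.

## 4 Algorithm

If players explore with fresh randomness in every round, collisions affect a fraction of the samples and bias each average. To keep this bias below $\Delta$, exploration would have to slow down by a factor of order $\Delta$. FROST instead draws one periodic schedule and keeps it. Collisions then recur in the same few positions. The other positions give unbiased samples, and a median discards the affected ones.

The inputs are $T$ and an integer $D$. The choice $D=N$ is always valid. Set

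$$B=\lceil64\ln T\rceil,\quad P=64D,\quad W=PB,\quad M_k=2^kD,\quad q_k=2^{k+1},\quad \kappa=\min\{k\ge2:M_k\ge K\}.$$

We describe the algorithm from the view of one player.

### 4.1 Initialization Phase

This phase uses no rounds. The player divides her own time into *periods* of $W$ rounds, and each period into $B$ *frames* of $P$ rounds. For each arm $j$ and each $b\in[B]$, she draws an independent uniform offset $U_{j,b}\in[P]$. *Lane* $(j,b)$ is position $U_{j,b}$ of frame $b$, in every period. She will explore an arm only on its lanes.

Her own lanes may coincide. For a set $A$ of arms and $j\in A$, call lane $(j,b)$ *crowded in* $(A,k)$ if at least $q_k$ other arms of $A$ have the same $b$-th offset.

A *sweep* of $(A,k)$ lasts $q_k$ periods. In a sweep she proposes once on every uncrowded lane of every arm of $A$, and otherwise abstains. This is possible because a position carries at most $q_k$ uncrowded lanes.

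### 4.2 Phase of Identifying Available Arms

An arm may be taken by someone else while it is being measured. Algorithm 1 therefore makes two passes. The second checks that the arm was still available when the first ended.

**Algorithm 1: Measure$(A,k,\varepsilon)$**

1. If some arm of $A$ has more than $B/8$ lanes crowded in $(A,k)$, abstain for one period and *abort*.
2. Make a *pass* of $n=\lceil1024/\varepsilon^2\rceil$ sweeps. Average the $n$ rewards on each uncrowded lane, and give each crowded lane the average $0$. For $j\in A$, let $u_j$ be the median (the $\lceil B/2\rceil$-th smallest) of its $B$ lane averages.
3. Make a second pass, obtaining $u'_j$.
4. Return $v_j=u_j$ if $u_j>0$ and $u'_j>\varepsilon/2$. Otherwise return $v_j=0$.

Algorithm 2 trims the $K$ arms to a list of at most $D$ arms. One call is an *epoch*, and one value of $k$ is a *step*.

**Algorithm 2: Epoch$(h)$**

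1. Let $A_\kappa=[K]$.
2. For $k=\kappa,\kappa-1,\dots,2$:
   - Define $\varepsilon_k$ by $\varepsilon_k^{-2}=h\big(\frac1{M_\kappa}+\frac1{4^kD}\big)$.
   - Let $v=\text{Measure}(A_k,k,\varepsilon_k)$. If the call aborts, end the epoch without a list.
   - For $j\in A_k$, set $\mathrm{LCB}_j=v_j-\varepsilon_k$ and $\mathrm{UCB}_j=v_j+\varepsilon_k$.
   - Form $A_{k-1}$ from the arms with $v_j>0$. Keep the $M_{k-1}$ with the largest estimates if $k\ge3$, and the $D$ with the largest estimates if $k=2$. Keep all if there are fewer. An arm with $v_j>0$ that is not kept is *trimmed*.
3. Sort $A_1$ by decreasing estimate into a list $\sigma$.
4. Call $\sigma$ *certified* if, for every position $r$, we have $\mathrm{LCB}_{\sigma_r}\ge\varepsilon_2$ and $\mathrm{LCB}_{\sigma_r}>\mathrm{UCB}_j$ for all $j\in[K]\setminus\{\sigma_1,\dots,\sigma_r\}$. An empty list is certified.

The first term in $\varepsilon_k^{-2}$ separates available arms from unavailable ones. The second separates available arms from each other. The costs of both terms form geometric series in $k$, so no factor $\log K$ is lost.

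### 4.3 Explore-then-commit Phase

**Algorithm 3: FROST**

Draw the offsets. Then, for $\ell=0,1,2,\dots$:

1. Run Epoch$(h_\ell)$ with $h_\ell=16M_\kappa2^\ell$.
2. If it returns a certified list $\sigma$, then for $r=1,\dots,|\sigma|$:
   - Let $\lambda=\mathrm{LCB}_{\sigma_r}$, and let $w$ be the least multiple of $W$ with $w\ge32B/\lambda^2$.
   - Propose to $\sigma_r$ in every round, in consecutive *windows* of $w$ rounds.
   - Leave $\sigma_r$ after the first window whose average reward is below $\lambda/2$.

A player *explores* during line 1 and *holds* an arm during line 2. She never waits for other players to finish exploring.

## 5 Theoretical Results

**Definition 5.1** (Market sizes). Let $N'=\max_j|\{i:j\in\mathcal E_i\}|$, $K'=\max_i|\mathcal E_i|$ and $d=\min\{N,\max\{N',K'\}\}$. Let $\nu_i\le N-1$ be the number of other players who share an explorable arm with $i$.

**Definition 5.2** (Gaps). Let $\Delta$ be the minimum of $|\mu_{i,j}-\mu_{i,j'}|$ over all $i$ and distinct $j,j'\in\mathcal E_i$, with $\Delta=1$ if there is no such pair. Let $\gamma$ be the minimum of $\mu_{i,j}$ over all $i$ and $j\in\mathcal E_i$.

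All constants hidden in $O(\cdot)$ are absolute.

**Theorem 5.3.** *Suppose that all players run FROST with the same $D\ge d$, and put*
$$H=\frac D{\Delta^2}+\frac{D+K}{\gamma^2}.$$
*For all arrival times, the following hold.*

*(a) Every player has $\bar R_i(T)=O\big((1+\nu_i/D)H\log T\big)$. In particular, for $D=N$,*
$$\bar R_i(T)=O\Big(\frac{N\log T}{\Delta^2}+\frac{(N+K)\log T}{\gamma^2}\Big).\tag{1}$$

*(b) If $\gamma\ge1/2$, then also $\bar R_i(T)\le\max_{i'}s_{i'}-s_i+O(H\log T)$.*

*(c) The expected number of rounds $t\le T$ with $\bar A(t)\ne\bar m(t)$ is $O(NH\log T)$.*

**Corollary 5.4.** *(a) If each player observes whether she is accepted, the bounds of Theorem 5.3 are attainable with $H=D/\Delta^2+K$ and no condition on $\gamma$.*

*(b) In the model of the RIFLE paper (common start, public matching, known $N$ and $T$), there is an algorithm with*
$$\bar R_i(T)=O\Big(\frac{\min\{N,\max\{N',K'\}\}\log T}{\Delta^2}+(N+K)\log T\Big).$$

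The proofs are in Appendix A.

The additive term in Corollary 5.4(b) is no loss relative to RIFLE. The analysis of RIFLE charges an initialization budget $T_0\ge\ln T/\ln\frac1{1-x}$, where $x=\frac1K(1-\frac1K)^{N-1}$, although its final bound does not display this term. For $K\ge2$ we have $x\le1/2$, so

$$T_0\ge\tfrac12Ke^{(N-1)/K}\ln T\ge\tfrac12(N+K-1)\ln T.$$

The next two results use independent standard Gaussian noise in every round. The first adapts the argument of Sankararaman et al. (2021) to our gap and feedback.

**Proposition 5.5** (The rate is optimal). *Let $N,K\ge2$ and $0<\Delta\le1/4$, and let all players start together. Consider any algorithm, even a centralized one, that sees only rewards and has $\bar R_i(T)\le o(T^\alpha)$ for all $i$, all $\alpha>0$ and all markets of this size. There is a market with gap $\Delta$ and $\gamma=1/2$ on which*
$$\liminf_{T\to\infty}\frac{\bar R_N(T)}{\ln T}\ge\max\Big\{\frac{N-1}{4\Delta^2},\,K-2\Big\}.$$
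*The first term remains valid if the matching is public.*

**Theorem 5.6** (Both inputs are necessary). *Consider markets with $K=3$ and $\Delta,\gamma\ge1/3$. Allow each player to observe her own acceptance.*

*(a) Suppose that an algorithm is given $T$ but nothing about the market size. Suppose its regret is at most $R$ on all such one-player markets, where $1\le R\le T/16$. Then on some such market with $O(R^3\log(2R))$ players, and for some arrival times, a player has regret at least $T/4$.*

*(b) Suppose that an algorithm is not given $T$. Then there is no constant $C$ such that $\bar R_i(T)\le C\ln T$ for all $T\ge3$, all such three-player markets, all arrival times and all $i$.*

Part (a) rules out every bound of the form $\mathrm{poly}(N)\,T^{o(1)}$ for algorithms that know nothing about the market size. Both parts use arms that find some players unacceptable. They therefore do not conflict with Chen et al. (2026), who assume complete preference lists. The proofs are in Appendix B.

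## 6 Conclusions

Public observation, indices, a common clock and rejection signals are all unnecessary for the optimal term $N\log T/\Delta^2$ in substitutable markets. Under arbitrary arrivals, players do need the horizon and some information about the market size.

We have not optimized the constants, which are large, and we report no experiments. We do not know the optimal dependence on $\gamma$ when only rewards are observed. Departures also remain open, because our analysis relies on an unavailable arm staying unavailable.

## A Proof of Theorem 5.3

Every sweep, window and abort lasts a whole number of periods. Each lane is therefore a fixed residue class modulo $W$ in global time. Call lane $(j,b)$ of player $i$ *shared* if its class is also that of a lane $(j,b')$ of another player $i'$ with $j\in\mathcal E_{i'}$.

For a fixed player $i$, let $\rho(j)$ be the rank of $j$ in $\mathcal E_i$, with rank $1$ the best. Let $G_{i,\kappa}=[K]$. For $2\le k<\kappa$, let $G_{i,k}=\{j\in\mathcal E_i:\rho(j)\le2M_k\}$. These sets are deterministic.

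We consider only rounds up to $T$. Statements about the outcome of a pass, window or epoch refer to those completed by round $T$. Define three failure events.

- $\mathcal F_1$: for some $i$ and $j\in\mathcal E_i$, more than $B/8$ of her lanes for $j$ are shared.
- $\mathcal F_2$: for some $i$ and $k$, an arm of $G_{i,k}$ has more than $B/8$ lanes crowded in $(G_{i,k},k)$.
- $\mathcal F_3$: one of the following occurs.
  - In some pass of $n$ sweeps, an arm has $\sum_b|Z_b|\ge2B\sqrt n$, where $Z_b$ is the total noise collected on its $b$-th lane.
  - In some window with parameters $w$ and $\lambda$, the total noise has absolute value at least $w\lambda/4$.

### A.1 Analysis of Phase 1

**Lemma A.1** (Probability of failure). $\mathbb P(\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3)\le1/T$.

*Proof.* By the Chernoff bound, a sum of independent indicators with total mean at most $B/64$ exceeds $B/8$ with probability at most $(e/8)^{B/8}\le e^{-B/8}\le T^{-8}$.

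For $\mathcal F_1$, fix $(i,j)$ and condition on the offsets of the other players. Those who can explore $j$ occupy at most $N'B\le DB$ classes with their lanes for $j$. The lanes of $i$ for $j$ are independent and uniform on disjoint frames. The expected number that are shared is thus at most $DB/P=B/64$. Hence $\mathbb P(\mathcal F_1)\le NKT^{-8}\le T^{-6}$.

For $\mathcal F_2$, note that $|G_{i,k}|\le2M_k=q_kD$. By Markov's inequality, a lane is crowded with probability at most $q_kD/(Pq_k)=1/64$. These events are independent over $b$. There are at most $K$ values of $k$, so $\mathbb P(\mathcal F_2)\le NK^2T^{-8}\le T^{-5}$.

For $\mathcal F_3$, condition on the history at the start of a pass, which determines its schedule. For fixed signs $c_b\in\{\pm1\}$, the sum $\sum_bc_bZ_b$ consists of at most $nB$ conditionally 1-subgaussian terms. It reaches $2B\sqrt n$ with probability at most $e^{-2B}$. A union bound over the signs gives $2^Be^{-2B}\le e^{-B}$. Similarly, a window fails with probability at most $2e^{-w\lambda^2/32}\le2e^{-B}$. Summing over players, arms and starting rounds gives $\mathbb P(\mathcal F_3)\le3T^3e^{-B}\le3T^{-61}$. ∎

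From now on assume that none of the three events occurs.

### A.2 Open and Closed Arms

Let $S_j(t)$ be the set of players holding $j$ in round $t$. Arm $j$ is *open* for $i$ at $t$ if $i\in\mathrm{Ch}_j(S_j(t)\cup\{i\})$, and *closed* otherwise. Arms outside $\mathcal E_i$ are always closed. A player is *shut out* if every arm is closed for her.

We use a standard case of path independence:

$$\mathrm{Ch}_j(S\cup\{i\})=\mathrm{Ch}_j(\mathrm{Ch}_j(S)\cup\{i\}).\tag{2}$$

Indeed, (S) gives $\mathrm{Ch}_j(S\cup\{i\})\subseteq\mathrm{Ch}_j(S)\cup\{i\}\subseteq S\cup\{i\}$, and then (C) applies.

**Lemma A.2** (Choice facts).

1. *A proposal to a closed arm is rejected.*
2. *A proposal by $i$ to an open arm $j$ is accepted if $j$ is closed for every other exploring player who proposes to it in that round.*
3. *If $\mathrm{Ch}_j(S_j(t))\subseteq S_j(t+1)$ and $j$ is closed for $i$ at $t$, then it is closed for $i$ at $t+1$.*
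4. *In any round, at most $\min\{N-1,K'\}\le D$ arms of $\mathcal E_i$ are closed for $i$.*

*Proof.* If $i$ proposes to $j$, the set $Y$ of proposers contains $S_j(t)\cup\{i\}$. So (S) gives part 1.

In part 2, part 1 gives $\mathrm{Ch}_j(Y)\subseteq S_j(t)\cup\{i\}$. By (C), $\mathrm{Ch}_j(Y)=\mathrm{Ch}_j(S_j(t)\cup\{i\})$, which contains $i$.

Part 3 follows from (2) and (S). For part 4, a closed explorable arm has a holder other than $i$, and each player holds at most one arm. ∎

**Lemma A.3** (Estimation correctness).

1. *An arm that is closed for a player stays closed for her.*
2. *Let Measure return $v_j$ to player $i$ at accuracy $\varepsilon$. If $v_j>0$, then $j$ was open throughout the first pass. If $v_j>0$, or if $j$ is open in the last round of the call, then $|v_j-\mu_{i,j}|\le\varepsilon$.*
3. *A holder stays after a window if her arm is open in its last round. She leaves if the arm is closed in its first round.*

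*Proof.* Assume that part 1 holds within rounds $1,\dots,t$, which is trivial for $t=1$. We prove parts 2 and 3 for calls and windows ending by round $t$. We then extend part 1 to round $t+1$.

*Part 2.* In a pass, the number of lanes of $j$ with $|Z_b|/n>\varepsilon/2$ is at most $4B/(\varepsilon\sqrt n)\le B/8$. Call these lanes noisy.

If $j$ is closed when a pass starts, all the player's proposals to it are rejected. The median then has absolute value at most $\varepsilon/2$.

If $j$ is open when a pass ends, it was open throughout. By Lemma A.2(2), every proposal on an unshared lane was accepted. At most $3B/8$ lanes are shared, crowded or noisy. The median is then within $\varepsilon/2$ of $\mu_{i,j}$.

Suppose $v_j>0$. Then $u'_j>\varepsilon/2$, so $j$ was open at the start of the second pass, and hence throughout the first. Thus $|v_j-\mu_{i,j}|\le\varepsilon/2$.

Suppose instead that $v_j=0$ and $j$ is open at the end of the call. Then $u_j\le0$ or $u'_j\le\varepsilon/2$. Either inequality gives $\mu_{i,j}\le\varepsilon$.

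*Part 3.* By part 2, a held arm has $\lambda\le\mu_{i,j}$. Suppose it is open in the last round of a window, and hence throughout the window. By Lemma A.2(2), the holder can be rejected only on lanes for $j$ of players who can explore $j$. These make up at most a fraction $DB/W=1/64$ of the window. Her average is at least $\frac{63}{64}\lambda-\frac\lambda4>\frac\lambda2$, so she stays. If the arm is closed in the first round, her average is at most $\lambda/4$, so she leaves.

*Part 1.* Arm $j$ is open at $t$ for every member of $\mathrm{Ch}_j(S_j(t))$. By part 3, none of them leaves after round $t$. Lemma A.2(3) completes the induction. ∎

### A.3 Analysis of Phase 2 (Algorithm 2)

**Lemma A.4** (A sufficient budget). *An epoch with $h\ge h^*:=1024D/\Delta^2+16M_\kappa/\gamma^2$ does not abort, and its list is certified.*

*Proof.* The budget gives

$$\varepsilon_2\le\varepsilon_k\le\gamma/4,\qquad \varepsilon_k\le2^k\Delta/32\le M_k\Delta/32.$$

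Arms whose ranks differ by $r$ have values that differ by at least $r\Delta$. So Lemma A.3(2) gives, at step $k$,

$$v_j\ge v_{j'}>0\ \Longrightarrow\ \rho(j)\le\rho(j')+M_k/16.\tag{3}$$

If an arm is trimmed at a step $k\ge3$, then $M_k/2$ explorable arms are kept, and one of them has rank at least $M_k/2$. By (3),

$$\text{an arm trimmed at step }k\ge3\text{ has rank at least }7M_k/16.\tag{4}$$

An arm that is open at the end of a step gets a positive estimate there, because $\varepsilon_k<\gamma$. By (4), arms trimmed before step $k$ have rank at least $7M_k/8$. Hence, for every $k\ge2$:

(∗) If an arm of rank less than $7M_k/8$ is open at the end of step $k$, then it lies in $A_k$ and has a positive estimate at that step.

*No abort.* A lane crowded in a set is crowded in every superset. Since $\mathcal F_2$ does not occur, it suffices to show $A_k\subseteq G_{i,k}$ for each $k$. This holds for $k=\kappa$.

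Suppose a step $k\ge3$ keeps an arm $j$ with $\rho(j)>M_k$. Consider the arms of rank at most $M_k/2+D\le5M_k/8$. By Lemma A.2(4), at least $M_k/2$ of them are open at the end of the step. By (∗) and (3), all of these have strictly larger estimates than $j$. So $j$ is not kept, a contradiction. Thus all kept arms have rank at most $M_k=2M_{k-1}$, that is, $A_{k-1}\subseteq G_{i,k-1}$.

*Certification.* At step 2 we have $\varepsilon_2\le\Delta/8$. Take two arms with positive estimates at this step and $\mu_{i,j}>\mu_{i,j'}$. Then

$$\mathrm{LCB}_j-\mathrm{UCB}_{j'}\ge\Delta-4\varepsilon_2>0.$$

So the list is in the true order, and the required inequalities hold against all arms with positive estimates at step 2.

Every listed arm has rank at most $2D$. Otherwise at least $D$ of the $2D$ best arms are open, and by (∗) they would all precede it.

Every listed arm has $\mathrm{LCB}\ge\gamma-2\varepsilon_2\ge\gamma/2\ge\varepsilon_2$. An arm discarded with estimate $0$ has $\mathrm{UCB}\le\gamma/4$, so it is separated from the list.

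Finally, consider an arm trimmed at a step $k\ge3$. Its rank is at least $7M_k/16\ge2D+3M_k/16$. Its value is therefore below that of every listed arm by at least

$$3M_k\Delta/16\ge6\varepsilon_k>2\varepsilon_k+2\varepsilon_2.$$

This gives the remaining inequalities. ∎

**Lemma A.5** (Exhausted lists). *Suppose an epoch has $\varepsilon_k<\gamma$ for all $k$ and returns a certified list. If the player starts another epoch, she is shut out from then on.*

*Proof.* She has left every listed arm, so these arms are closed by Lemma A.3.

Suppose $|\sigma|=D$. Lemma A.2(4) gives $D\le N-1$. Together with $D\ge d$, this forces $D\ge K'$. So the list contains all her explorable arms.

Suppose $|\sigma|<D$. An arm that received estimate $0$ is closed, by Lemma A.3(2) and $\varepsilon_k<\gamma$. It remains to show that no arm was trimmed.

Otherwise, consider the last step $k$ at which an arm was trimmed. The list is not full, so $k\ge3$. That step kept $M_{k-1}\ge4D$ explorable arms. Afterwards only closed arms were discarded, and by Lemma A.2(4) at most $D$ of the kept arms are closed. This contradicts $|\sigma|<D$. ∎

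### A.4 Analysis of Phase 3 (Algorithm 3)

**Lemma A.6** (Held arms are good enough).

1. *If $i$ holds $j$ in round $t$, every arm she prefers to $j$ is closed for her at $t-1$.*
2. *If $\bar m_i(t)\neq\emptyset$, then $\bar m_i(t)$ is open for $i$ at $t$. If $i$ holds $j$ in round $t$, then $\mu_{i,j}\ge\mu_{i,\bar m_i(t)}$.*

*Proof.* The arms preceding $j$ on her list have been left, so they are closed. Let $j'\ne j$ be any other arm that is open at $t-1$. It was open at the end of its last measurement. Lemma A.3(2) and certification give

$$\mu_{i,j'}\le\mathrm{UCB}_{j'}<\mathrm{LCB}_j\le\mu_{i,j}.$$

This proves part 1.

For part 2, fix $t$ and put $m=\bar m(t)$. We prove two claims by induction on $u\le t$:

- every holder in round $u$ weakly prefers her arm to her partner in $m$;
- every pair of $m$ is open at $u$.

There are no holders in round 1, so the first claim holds for $u=1$.

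Assume the first claim at $u$. Fix an arm $j$, and put $Y=m^{-1}(j)$ and $Q=Y\cup S_j(u)$. Suppose $i'\in\mathrm{Ch}_j(Q)\setminus Y$. Then $i'$ holds $j$, so she strictly prefers $j$ to $m_{i'}$. By (S), $i'\in\mathrm{Ch}_j(Y\cup\{i'\})$. This contradicts the stability of $m$.

Hence $\mathrm{Ch}_j(Q)\subseteq Y$, and (C) gives $\mathrm{Ch}_j(Q)=\mathrm{Ch}_j(Y)=Y$. By (S), arm $j$ is open at $u$ for every member of $Y$. This is the second claim at $u$. By part 1, it implies the first claim at $u+1$. ∎

**Lemma A.7** (Time spent unsettled). *For each player:*

1. *She explores without being shut out in $O(HB)$ rounds. Her proposals in these rounds lie in $O(H/D)$ sweeps.*
2. *She holds each arm during at most one interval of rounds. She holds a closed arm in $O(HB)$ rounds.*

*Proof.* Let $\ell^*$ be the first index with $h_{\ell^*}\ge h^*$. We have $h_0\le h^*$ and $M_\kappa\le4D+2K$. Therefore

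$$\sum_{\ell\le\ell^*}h_\ell\le4h^*=O(H).$$

By Lemmas A.4 and A.5, the player is shut out in every epoch after $\ell^*$.

In every epoch $\varepsilon_k\le1/4$. So step $k$ has at most $2050/\varepsilon_k^2$ sweeps, each of length $q_kW=128M_kB$. Moreover,

$$\sum_{k=2}^\kappa\frac{M_k}{\varepsilon_k^2}=h\sum_{k=2}^\kappa\Big(\frac{M_k}{M_\kappa}+2^{-k}\Big)\le3h.$$

An epoch with budget $h$ thus has $O(hB)$ rounds. Since $M_k\ge D$, it has $O(h/D)$ sweeps. An abort only shortens it. This proves part 1.

A player leaves an arm only when it is closed, and a closed arm never again gets a positive estimate. So she holds each arm during at most one interval.

At most $\min\{D,K'\}$ of her explorable arms ever close. By Lemma A.3(3), she holds each of them for at most two windows after it closes.

Certification gives $\lambda\ge\varepsilon_2$, so $\gamma\le\mu_{i,j}\le\lambda+2\varepsilon_2\le3\lambda$. Hence $w\le W+288B/\gamma^2$. Also $K'\le1+1/\Delta\le2/\Delta$. The total number of rounds is at most

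$$2K'W+\frac{576DB}{\gamma^2}\le\frac{256DB}{\Delta}+\frac{576DB}{\gamma^2}=O(HB).\qquad∎$$

### A.5 Proof of Theorem 5.3

Call round $t$ *bad* for $i$ if $\mu_{i,\bar A_i(t)}<\mu_{i,\bar m_i(t)}$. Values lie in $[0,1]$ and the noise is centered. So $\bar R_i(T)$ is at most the expected number of bad rounds. By Lemma A.1, the failure events contribute at most $1$ to this expectation.

By Lemma A.6, a round is not bad if $i$ is shut out, since then $\bar m_i(t)=\emptyset$. Nor is it bad if she is accepted by an arm she holds. By Lemma A.7, all but $O(HB)$ of her bad rounds are therefore *disturbed*: she holds an open arm $j$ and is rejected.

By Lemma A.2(2), in a disturbed round another player $i'$ explores $j$, and $j$ is open for $i'$. In particular, $i'$ shares an explorable arm with $i$ and is not shut out.

**Part (a).** Fix one of the $\nu_i$ possible players $i'$. Her relevant proposals lie in $O(H/D)$ disjoint sweeps. Player $i$ has at most $K'\le2H/D$ disjoint holding intervals.

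For two families of disjoint intervals, the number of intersecting pairs is at most the sum of the sizes of the families. So there are $O(H/D)$ intersecting pairs of a sweep and a holding interval. In each pair, $i'$ proposes at most $B$ times to the arm held by $i$.

Thus $i'$ causes $O(HB/D)$ disturbed rounds. Summing over $i'$ gives part (a), because $B=O(\log T)$.

**Part (b).** Now $\varepsilon_k\le1/4<\gamma$ in every epoch. By Lemma A.5, a player who explores after her first certified list is shut out. Until that list she explores without interruption from her arrival, and she obtains it by epoch $\ell^*$. So no round after $\max_{i'}s_{i'}+O(HB)$ is disturbed.

**Part (c).** By Lemma A.7, in all but $O(NHB)$ rounds every player present either holds an open arm or is shut out. Consider such a round $t$.

By Lemma A.2, arm $j$ is matched to exactly $\mathrm{Ch}_j(S_j(t))$. By (C), it would choose this whole set again. Every arm that a player prefers to her outcome is closed for her, by Lemma A.6(1) or because she is shut out. By (2), she does not form a blocking pair with such an arm. So $\bar A(t)$ is stable.

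By Lemma A.6(2), every player weakly prefers $\bar A(t)$ to $\bar m(t)$. Since $\bar m(t)$ is player-optimal and preferences are strict, the two matchings are equal. ∎

### A.6 Proof of Corollary 5.4

For (a), run FROST on the rewards $\frac12\big(X_i(t)+\mathbf 1\{i\text{ is accepted}\}\big)$. Explorable arms now have values $(1+\mu_{i,j})/2\in(1/2,1]$ and gaps at least $\Delta/2$. Preferences are unchanged, so the stable matchings and the bad rounds are unchanged. The proof above bounds the number of bad rounds, and therefore bounds the original regret.

For (b), begin with $\lceil12(N+K)\ln T\rceil$ rounds of random proposals. In each of them, a player chooses each arm with probability $p=1/(2(N+K))$ and otherwise abstains. A given player is alone at a given arm with probability $p(1-p)^{N-1}\ge p/2$.

So, except with probability $NKT^{-3}\le1/T$, every explorable pair appears in the public matching. No other pair can appear. All players then compute the same number $d$, which does not depend on their labels. They run the algorithm of part (a) with $D=d$, starting together, and Theorem 5.3(b) applies. ∎

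## B Proofs of the Lower Bounds

We use the following standard facts (Lattimore & Szepesvári, 2020, Chapters 14 and 15). If two markets differ by $\delta$ in one unit-variance Gaussian mean, the divergence between their histories is $\delta^2/2$ times the expected number of samples of that mean in the first market. For any event $E$,

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')},\tag{5}$$

$$\mathbb P(E)\ln\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P,\mathbb P')+\ln2.\tag{6}$$

The first is the Bretagnolle–Huber inequality. The second follows from data processing.

### B.1 Proof of Proposition 5.5

Arm $a_1$ has capacity one and ranks the players in the order $1,\dots,N$. Arm $a_2$ accepts all proposers except player $N$. The other arms accept nobody. Every player values $a_1$ at $1/2$, and players $i<N$ value $a_2$ at $1/2+\Delta$. The player-optimal stable matching gives everyone her best arm.

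Fix $i<N$, and let $n_i$ count the rounds in which she is matched to $a_1$. In an alternative market, raise her value for $a_1$ to $1/2+2\Delta$. There $a_1$ is both her best arm and her stable partner.

By the assumption on her regret, $\mathbb P(n_i>T/2)$ and $\mathbb P'(n_i\le T/2)$ are both $o(T^{\alpha-1})$ for every $\alpha>0$. By (5),

$$\mathbb E[n_i]\ge(1-o(1))\frac{\ln T}{2\Delta^2}.$$

Arm $a_1$ has capacity one, so these rounds are disjoint for different $i$. Player $N$ loses $1/2$ in each of them, which gives the first term. The two markets have the same choice functions, so observing the matching adds no divergence.

For $j\ge3$, use the alternative in which $a_j$ accepts player $N$ only, with value $1$. The same argument shows that in the original market she proposes to $a_j$ at least $(2-o(1))\ln T$ times in expectation. Each such proposal costs $1/2$. Summing over $j$ gives the second term. ∎

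### B.2 Proof of Theorem 5.6

Both parts use a market with players $p_1$, $p_2$ and some *blockers*.

- Arm $a_1$ has capacity one. It ranks $p_2$ first, then the blockers, then $p_1$.
- Arm $a_2$ has capacity one. It ranks $p_1$ above $p_2$ and accepts no blocker.
- Arm $a_3$ accepts all blockers and nobody else.

Player $p_1$ values $(a_1,a_2)$ at $(1,1/2)$, and $p_2$ values them at $(1/2,1)$. Blockers value $(a_1,a_3)$ at $(2/3,1)$. At all times, $\bar m(t)$ gives every player present her best arm. In particular, $p_1$ has nonnegative expected regret in every round, and loses at least $1/2$ whenever she is not matched to $a_1$.

A *solo run* is a run of the algorithm by a lone player with one explorable arm, her *home*, of value $1/2$. Let $f(u)$ be the probability that she is *away* in her $u$-th round, meaning that she does not propose to her home. If her regret is at most $F/2$, then $\sum_{u\le T}f(u)\le F$. Put $f(u)=0$ for $u>T$.

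Choose the labels so that the home of $p_1$ is $a_2$ and the home of $p_2$ is $a_1$. Generate a solo run for each of them from her own randomness and noise. Let $p_2$ arrive $s$ rounds after $p_1$. Define two events, ignoring rounds after $T$:

- $E_1$: the two solo runs are never away in the same round.
- $E_2$: whenever the solo run of $p_1$ is away during her first $s$ rounds, some blocker proposes to $a_1$.

**Lemma B.1** (The trap). *Some $s\le L:=\lceil8F^2\rceil$ has $\mathbb P(E_1)\ge7/8$. On $E_1\cap E_2$, player $p_1$ is never matched to $a_1$.*

*Proof.* The solo runs are independent, so $\mathbb P(E_1^c)\le\sum_uf(u)f(u+s)$. The average of this sum over $s\in[L]$ is at most $F^2/L\le1/8$.

On $E_1\cap E_2$, the actual runs equal the solo runs, by induction on rounds. Each of the two players is always accepted at home, where she has top priority, and always rejected by $a_3$. If $p_1$ proposes to $a_1$, then $p_2$ or a blocker is there, so she is rejected. If $p_2$ proposes to $a_2$, then $p_1$ is there, so she is rejected. Both players thus receive exactly the feedback of their solo runs. ∎

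**Part (a).** Take $F=2R$ and $s$ from Lemma B.1. Put $u_0=\lceil4R\rceil\le T/3$.

Until her first proposal, a player observes pure noise. The time and label of that proposal therefore have the same law in every market. In a solo run, the probability of making no proposal in the first $u_0$ rounds is at most $F/u_0\le1/2$. So some pair of a local time $u\le u_0$ and a label has probability at least $1/(6u_0)$.

Let $p_1$ arrive in round $u_0$. For each round $t$ among her first $s$ rounds, let $\lceil6u_0\ln(8s)\rceil$ blockers arrive in round $t-u+1$, with this label assigned to $a_1$. The probability that none of them proposes to $a_1$ in round $t$ is at most $1/(8s)$.

Thus $\mathbb P(E_1\cap E_2)\ge3/4$. The regret of $p_1$ is at least $\frac34\cdot\frac12(T-u_0)\ge T/4$. The number of players is $O(u_0s\ln(8s))=O(R^3\log(2R))$.

**Part (b).** Suppose that such a constant $C\ge1$ exists. The bound also applies to a lone player, because the other two may arrive after the horizon. Fix a large $T$, take $F=2C\ln T$, and take $s\le L$ from Lemma B.1. Then $L=O_C(\log^2T)$.

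Use one blocker, who arrives in round 1. Until $p_2$ arrives, her feedback is the same as if she were alone.

Consider also a modified lone blocker, who values $a_3$ at $1/3$ instead of $1$. Let $g(u)$ be the probability that the modified blocker does not propose to $a_1$ in her $u$-th round. Each such round costs her at least $1/3$. The algorithm does not depend on the horizon, so its guarantee at horizon $2L$ gives

$$\sum_{u\le2L}g(u)\le3C\ln(2L).$$

Averaging over $s'\in[L]$, for large $T$ we find $s'$ with

$$\sum_{u\le s}f(u)g(u+s')\le\frac{3CF\ln(2L)}{L}\le\frac18.$$

Let $p_1$ arrive in round $1+s'$. The event $E=E_1\cap E_2$ is a function of three independent objects: the two solo runs and the first $s+s'\le2L$ rounds of the lone blocker's run. With the modified blocker, $E$ has probability at least $3/4$.

Over these rounds, the divergence from the modified blocker's run to the true blocker's run is at most

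$$\tfrac12\big(\tfrac23\big)^2\cdot3C\ln(2L)=\tfrac23C\ln(2L).$$

By (6), in the true market $E$ has probability at least

$$\exp\Big(-\tfrac43\big(\tfrac23C\ln(2L)+\ln2\big)\Big)\ge\tfrac13(2L)^{-C}.$$

By Lemma B.1, the regret of $p_1$ is at least $\frac16(T-L)(2L)^{-C}$. This exceeds $C\ln T$ for large $T$, a contradiction. ∎
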